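# Towards Unbiased Moreau-Envelope Federated Adversarial Learning: The Sharp Price in Stability and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

FalME trains a robust federated model by descending the average of the clients' Moreau envelopes. With $N$ clients, $n$ samples each and exact local solves, its stability is of order $1/(nN)$ and does not involve the attack radius $\delta$. However, FalME does not minimize the robust risk. The usual remedy gives each client a correction variable, as in consensus ADMM and FedSplit. We ask whether the stability guarantee survives this remedy, and show that it does not.

We first prove matching upper and lower generalization bounds for a family that contains all three methods. After $T$ rounds, ADMM acquires a term linear in $\delta$ and amplified by $\min\{\sqrt T,\sqrt{N/T}\}$. For FedSplit the amplification is $\min\{T,\sqrt N\}$. We then show that every time-invariant method with bounded coefficients that multiplies FalME's bias by $b$ incurs the amplification $\sqrt{\min\{T,N/T,1/b\}}$, and that a leaky form of ADMM attains it. The lower bounds concern the expected generalization gap itself. They hold for convex losses and identically distributed clients with sufficiently many samples.

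## 1. Introduction

Federated adversarial learning (FAL) minimizes a worst-case loss over data held by many clients. This loss is non-smooth, and stability bounds for SGD therefore contain a term proportional to the attack radius $\delta$ (Xiao et al., 2022). Yang et al. (2026) remove that term with FalME, which replaces each client's empirical risk by its Moreau envelope with parameter $p$. For convex $L$-Lipschitz losses, exact local solves and step size $1/p$, their argument gives stability $\mathcal O(L^2T/(pnN))$. This bound is free of $\delta$ and improves linearly in $N$.

A single envelope has the same minimizers as the original risk, but an average of envelopes does not. In fact, FalME can converge to a point with excess robust risk of order $\delta/p$, regardless of the sample size (Proposition 4.1). Operator splitting removes this bias using the same local subproblem, by letting each client remember how it disagreed with the others. This raises a natural question:

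> Can the bias of FalME be corrected while keeping its attack-independent $T/(nN)$ generalization bound?

The difficulty is that the memory of one client can accumulate the influence of one sample. We determine how much accumulates and how much reaches the server. Our contributions are summarized below and in Table 1.

- We prove a stability bound for a two-parameter family containing FalME, ADMM and FedSplit, for weakly convex adversarial losses. Without an attack, ADMM retains the rate of FalME.
- We prove a matching lower bound on the expected generalization gap. Under attack, ADMM loses a factor of order $N^{1/4}$ at $T\approx\sqrt N$ and recovers by $T\approx N$. FedSplit loses a factor of order $\sqrt N$ and does not recover.
- We extend the lower bound to general time-invariant methods built from local Moreau envelopes. This gives the sharp trade-off between bias and generalization in that class.

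*Table 1.* Worst-case generalization gap in units of $LT/(pnN)$, for base losses affine in the model ($\kappa=\min\{L_z\delta,L\}$; $b$ is the bias relative to FalME). The upper bounds hold for all convex losses with $L$ in place of $\kappa$. The lower bounds need $n\gtrsim T$, or $n\gtrsim T^2$ for FedSplit.

| Algorithm | $b$ | Source | Bound |
|---|---|---|---|
| FalME | 1 | argument of Yang et al. (2026) | $\mathcal O(L)$ |
| ADMM, FedSplit | 0 | standard nonexpansiveness | $\mathcal O(L\sqrt N)$ |
| ADMM | 0 | Theorems 4.2, 4.4 | $\Theta(L+\kappa\min\{\sqrt T,\sqrt{N/T}\})$ |
| FedSplit | 0 | Theorems 4.2, 4.4 | $\Theta(L+\kappa\min\{T,\sqrt N\})$ |
| Best time-invariant method | $b$ | Theorems 4.2, 4.6 | $\Theta(L+\kappa\sqrt{\min\{T,N/T,1/b\}})$ |

## 2. Related Work

**Bias correction in federated learning.** Pathak and Wainwright (2020) showed that FedProx (Li et al., 2020) has incorrect fixed points, and proposed FedSplit. Wang (2026) gives sharp bounds on this bias for smooth, strongly convex objectives. Consensus ADMM (Boyd et al., 2011), FedPD (Zhang et al., 2021) and FedDyn (Acar et al., 2021) remove it with dual variables. These methods are instances of classical splittings (Lions and Mercier, 1979; Eckstein and Bertsekas, 1992), which Malekmohammadi et al. (2021) place in one family. Our upper bound starts from the classical energy identity for these splittings. Describing an algorithm as a linear system in feedback with a gradient follows Lessard et al. (2016).

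**Stability and generalization.** Following Bousquet and Elisseeff (2002) and Hardt et al. (2016), Xiao et al. (2022) studied adversarial training, and Ding et al. (2025) studied its federated version. Xiao et al. (2024) introduced the Moreau-envelope method that FalME extends. Stability bounds for drift-corrected federated methods are known for smooth losses (Z. Sun et al., 2024; Y. Sun et al., 2024). We know of no sharp bound for non-smooth losses, and of no lower bound showing that bias correction harms generalization.

Our construction borrows two ideas. Maxima of affine functions produce instability and overfitting in Bassily et al. (2020) and Amir et al. (2021). Attia and Koren (2021) obtain time-varying curvature from a fixed function by moving along it.

## 3. Problem Setting

Client $i\in[N]$ holds a set $S_i$ of $n$ independent samples from $\mathcal D_i$. For $w\in\mathbb R^d$, the adversarial loss is
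$$f(w;z)=\max_{\|z'-z\|_\infty\le\delta}g(w;z').$$
Let $F_{S_i}$ be its average over $S_i$. The global empirical and population risks are $F_S=\frac1N\sum_iF_{S_i}$ and $F=\frac1N\sum_i\mathbb E_{z\sim\mathcal D_i}f(\cdot;z)$.

**Assumption 3.1.** The base loss $g$ is continuous. There are $L,L_z>0$ and $L_w\ge0$ such that, for all $w,w'$ and all $z,z'$ within distance $\delta$ of the sample space,
$$\|\nabla_wg(w;z)\|\le L,\qquad \|\nabla_wg(w;z)-\nabla_wg(w';z')\|\le L_w\|w-w'\|+L_z\|z-z'\|_\infty .$$

Then $f$ is $L$-Lipschitz and $\ell$-weakly convex in $w$ for some $\ell\le L_w$, with $\ell=0$ when $g$ is convex. Moreover, $f-g$ is $L_z\delta$-Lipschitz in $w$.

Put $\kappa=\min\{L_z\delta,L\}$. Let $\omega=\kappa$ if $g$ is affine in $w$, and $\omega=L$ otherwise. In both cases, $f(\cdot;z)$ is a linear function of slope at most $L$ plus an $\omega$-Lipschitz function.

For $p>\ell$, the local Moreau envelope is $M_i(s)=\min_w\{F_{S_i}(w)+\frac p2\|w-s\|^2\}$. Its gradient is characterized by
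$$y=\nabla M_i(s)\iff y\in\partial F_{S_i}(s-y/p).\tag{1}$$
For vectors $v_1,\dots,v_N$, write $\bar v$ for their mean and $\tilde v_i=v_i-\bar v$.

**Definition 3.2.** A *time-invariant Moreau method* is given by real sequences $(\alpha_k)$ and $(\beta_k)$ with $\alpha_0=\beta_0=1$. In round $t=1,\dots,T$ it computes
$$s_i^t=-\frac1p\sum_{k=1}^{t-1}\big(\alpha_{t-k}\bar y^k+\beta_{t-k}\tilde y_i^k\big),\qquad y_i^t=\nabla M_i(s_i^t),\qquad w_i^t=s_i^t-\frac{y_i^t}p.\tag{2}$$
The global model is $u^t=\bar w^t$, and the output is $u^T$. Let $B_k=\beta_0+\dots+\beta_k$. The method has *residual drift* $b\in[0,1]$ with constant $\Gamma\ge1$ if
$$1/\Gamma\le\alpha_k\le\Gamma\ \text{ for all }k,\qquad \sum_{k\ge0}|B_k-b|\le\Gamma .$$

On linear losses, $w_i^t-u^t=-B_{t-1}\tilde y_i/p$. Thus $b$ measures the disagreement that the method never removes. Constant-step FalME is gradient descent on $\frac1N\sum_iM_i$. It has $\beta_k=0$ for $k\ge1$, so $b=1$. The definition also allows fixed server momentum and separate primal and dual step sizes.

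### Stability and Generalization

The expected generalization gap is $\mathcal E_{gen}=\mathbb E[F(u^T)-F_S(u^T)]$. The uniform stability $\varepsilon_{stab}$ is the supremum of $|f(u^T(S);z)-f(u^T(S');z)|$ over all $z$ and all datasets $S,S'$ differing in one sample.

**Theorem 3.3** (Hardt et al., 2016; Yang et al., 2026, Theorem 3.3). $|\mathcal E_{gen}|\le\varepsilon_{stab}$.

## 4. Generalization Analysis

We first relate residual drift to bias. We then analyze the splitting methods, and finally general time-invariant methods. The letters $c,C$ denote positive absolute constants, and $c_\Gamma,C_\Gamma$ depend only on $\Gamma$. Proofs are in Appendix C.

### 4.1. Bias of Moreau Envelope-based Optimization

**Proposition 4.1.** *Let the losses be convex, and let a method with residual drift $b$ produce convergent sequences $u^t\to u$ and $y_i^t\to y_i$. Then*
$$F_S(u)-\inf F_S\le\frac{bL^2}{2p}.$$
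*For $\delta>0$, every $n$ and every even $N$, there is an instance satisfying Assumption 3.1 with $F_S=F$ on which every such limit has $F(u)-\min F\ge b\kappa L/(18p)$.*

Thus the attack radius is absent from FalME's generalization bound but present in its bias. At a given $p$, reducing this bias requires reducing $b$.

### 4.2. Splitting-based Optimization

For a relaxation $\theta\in[\frac12,1]$ and a leak $\lambda\in[0,1]$, the method $\mathrm{Split}(\theta,\lambda)$ starts from $s_i^1=0$. It computes $w_i^t=s_i^t-\nabla M_i(s_i^t)/p$ and updates
$$\hat s_i^t=s_i^t+2\theta\,(2u^t-\bar s^t-w_i^t),\qquad s_i^{t+1}=(1-\lambda)\hat s_i^t+\frac\lambda N\sum_j\hat s_j^t.\tag{3}$$

The choice $(\frac12,1)$ is FalME with step size $1/p$. The choice $(\frac12,0)$ is consensus ADMM, and $(1,0)$ is FedSplit. With full participation and exact solves, FedPD and FedDyn produce the same local models as ADMM. With the convention $1/0=\infty$, define
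$$r=(1-\lambda)(2\theta-1),\qquad h=\min\Big\{T,\frac1{1-r}\Big\},\qquad m=\min\Big\{T,\frac NT,\frac1\lambda\Big\}.$$

**Theorem 4.2.** *Let Assumption 3.1 hold and let $p\ge2\ell$.*

*(a) For all $n,N,T$, the method $\mathrm{Split}(\theta,\lambda)$ satisfies*
$$\varepsilon_{stab}\le Ce^{24\ell T/p}\,\frac{LT}{pnN}\big(L+\omega\sqrt{hm}\big).$$

*(b) If $p\ge3L_w$, then ADMM also satisfies*
$$\varepsilon_{stab}\le Ce^{24\ell T/p}\,\frac{LT}{pN}\Big(\frac Ln+\kappa\Big).$$

*Remark 4.3.* The exponential factor equals one for convex losses. By part (b), ADMM has the rate of FalME when $\delta=0$. Any deterioration of ADMM in this range of $p$ is therefore caused by the attack. The next theorem shows that the deterioration allowed by part (a) does occur.

**Theorem 4.4.** *Let $\delta>0$ and $n\ge ChT$. There are a base loss, affine in $w$ and satisfying Assumption 3.1, and a distribution shared by all clients, for which $\mathrm{Split}(\theta,\lambda)$ has*
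$$\mathcal E_{gen}\ge c\,\frac{LT}{pnN}\big(L+\kappa\sqrt{hm}\big).$$

*Remark 4.5.* For $n\ge ChT$, these theorems determine both the stability and the gap, up to absolute constants, for affine base losses. They do so for all convex losses when $L_z\delta\gtrsim L$.

For ADMM, the attack term grows as $T^{3/2}/N$ until $T\approx\sqrt N$, and as $\sqrt{T/N}$ afterwards. For FedSplit with $T\ge\sqrt N$, it is of order $L\kappa T/(pn\sqrt N)$, so $N$ clients are worth only $\sqrt N$. Both theorems also hold for the average of $u^1,\dots,u^T$.

### 4.3. General Time-Invariant Optimization

No other choice of coefficients in (2) does better than $\theta=\frac12$.

**Theorem 4.6.** *Consider any time-invariant Moreau method with residual drift $b$ and constant $\Gamma$. Let $\delta>0$ and $n\ge C_\Gamma T$. There are a base loss, affine in $w$ and satisfying Assumption 3.1, and a distribution shared by all clients, for which*
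$$\mathcal E_{gen}\ge c_\Gamma\,\frac{LT}{pnN}\Big(L+\kappa\sqrt{\min\{T,\ N/T,\ 1/b\}}\Big).$$

*Remark 4.7.* The method $\mathrm{Split}(\frac12,b)$ has residual drift $b$ with $\Gamma=1$, and it attains this bound by Theorem 4.2. Hence dividing FalME's bias by $K\le\min\{T,N/T\}$ multiplies the attack-driven part of the gap by $\Theta(\sqrt K)$.

The mechanism is as follows. One sample exerts a small alternating force on its client's model. A tilted kink of the adversarial loss deflects this force sideways, like a wedge. The client's memory stores the deflections, which add up to a large steady force on the server.

*Remark 4.8.* Outside the class of Definition 3.2, standard tools avoid the loss for convex problems. Arjevani and Shamir (2015) suggest running Nesterov's method on the average of the envelopes. Do so with parameter $Kp$ and the regularizer $\frac p{2K}\|u\|^2$. The condition number is at most $K^2+1$, and one sample moves the minimizer by at most $2LK/(pnN)$. So $\mathcal O(K\log(2nNK))$ rounds give stability $\mathcal O(L^2K/(pnN))$, with smoothing and regularization biases proportional to $1/K$. The loss in Theorem 4.6 is thus a cost of correcting drift through fixed client memory. Small bias alone does not force it.

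## 5. Conclusion

Within the class of time-invariant Moreau methods, FalME's attack-independent generalization bound is tied to its bias. Correcting the bias brings the attack radius back, at a rate we determined, and leaky ADMM is optimal in this class.

The results assume full participation, exact local solves and constant parameters. The lower bounds use high-dimensional, worst-case losses and require $n\gtrsim hT$. For non-affine convex base losses, the two bounds may differ by a factor $L/\kappa$. We report no experiments, and the size of the effect on typical data remains open.

## A. Notations

| Notation | Description |
|---|---|
| $s_i^t,\ y_i^t,\ w_i^t$ | query point, envelope gradient and model of client $i$ |
| $\bar v,\ \tilde v_i$ | mean over clients and deviation from it |
| $v=(v_1,\dots,v_N)$ | stacked vector, with the Euclidean norm |
| $B_k,\ b$ | partial sums of $\beta$, and residual drift |

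In Sections C.2 and C.3 we take $p=1$. This loses no generality. Replacing $g(w;z)$ by $p\,g(w/p;z)$ preserves $L$ and $L_z$, divides $L_w$ and $\ell$ by $p$, and multiplies iterates and losses by $p$.

## B. Some Useful Lemmas

**Lemma B.1.** *$\mathrm{Split}(\theta,\lambda)$ has the form (2), with $\alpha_k=2\theta$ and $\beta_k=-2\theta(1-\lambda)(-r)^{k-1}$ for $k\ge1$. Moreover, $B_k=b+(1-b)(-r)^k$, where $b=\lambda/(1+r)$.*

*Proof.* Taking means and deviations in (3) gives
$$\bar s^{t+1}=\bar s^t-2\theta\bar y^t/p,\qquad \tilde s_i^{t+1}=-r\tilde s_i^t+2\theta(1-\lambda)\tilde y_i^t/p.$$
Unroll these recursions, and use $(1-b)(1+r)=2\theta(1-\lambda)$. ∎

**Lemma B.2.** *Let $\delta>0$. For $z\in[Q]$, let $f_z(w)=\langle c_z,w\rangle+\max_j\phi_{z,j}(w)$. Suppose that $\|c_z\|\le L/2$ and that the finitely many $\phi_{z,j}$ are affine with slopes of norm at most $\kappa/2$. Then there are points $\hat z$ and a base loss, affine in $w$ and satisfying Assumption 3.1, with $f(\cdot;\hat z)=f_z$ for all $z$.*

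*Proof.* In a space of large enough dimension, choose distinct sign vectors $\xi_j$. Choose points $\hat z$ at mutual $\ell_\infty$ distance greater than $2\delta+2L/L_z$. For $z'$ in the $\delta$-ball around $\hat z$, set
$$\mu_j(z')=\Big(1-\frac{\|z'-\hat z-\delta\xi_j\|_\infty}\delta\Big)_+,$$
$$g(w;z')=\langle c_z,w\rangle+\phi_{z,1}(w)+\sum_j\mu_j(z')\,(\phi_{z,j}-\phi_{z,1})(w).$$

Distinct corners are $2\delta$ apart. Hence at most one $\mu_j(z')$ is positive, and $\sum_j|\mu_j(z')-\mu_j(z'')|\le\|z'-z''\|_\infty/\delta$.

So $g(\cdot;z')-\langle c_z,\cdot\rangle$ is a convex combination of the $\phi_{z,j}$, and it equals $\phi_{z,j}$ at corner $j$. This gives $f(\cdot;\hat z)=f_z$ and $\|\nabla_wg\|\le L$. Within one ball, $\nabla_wg$ is Lipschitz in $z'$ with constant $\kappa/\delta\le L_z$. Between balls, the same bound follows from their separation. ∎

## C. Proofs of Main Results

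### C.1. Proof of Proposition 4.1

We have $u^t=-\frac1p\sum_{k\le t}\alpha_{t-k}\bar y^k$ with $\alpha_k\in[1/\Gamma,\Gamma]$. Convergence of $u^t$ therefore forces $\bar y=0$. The sequence $\beta$ is absolutely summable with sum $b$, so $w_i^t\to w_i:=u-by_i/p$. By (1) and closedness of the subdifferential, $y_i\in\partial F_{S_i}(w_i)$.

If $b=0$, then $u$ minimizes $F_S$. Otherwise, (1) shows that $u$ minimizes the average of the envelopes with parameter $p/b$. That average lies between $F_S-bL^2/(2p)$ and $F_S$, which proves the first claim.

For the second claim, let $F(w)=\max\{\kappa w/6,-\kappa w/2\}$ on $\mathbb R$. By Lemma B.2, we can give half of the clients the deterministic loss $F(w)+Lw/2$ and the others $F(w)-Lw/2$. The limits satisfy $y_\pm=\pm L/2+\zeta_\pm$, with $\zeta_\pm\in\partial F(w_\pm)$ and $\zeta_++\zeta_-=0$.

Thus $\zeta_+\ge-\kappa/6$, which forces $w_+\ge0$ and $y_+\ge L/3$. It follows that $u\ge bL/(3p)$ and $F(u)\ge b\kappa L/(18p)$. ∎

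### C.2. Proof of Theorem 4.2

Let $S,S'$ differ on client 1. In this proof, $s,\hat s,y,x$ denote the *differences* between the two runs of the stacked vectors $s,\hat s,y,w$. Thus $s=x+y$ and $s^1=0$. Since $f$ is $L$-Lipschitz, it suffices to bound $\|\bar x^T\|$. Recall that $p=1$ and $\ell\le\frac12$. Put $\epsilon_0=2L/n$ and $\epsilon_1=2\omega/n\le\epsilon_0$.

**Step 1: monotonicity.** The function $F_{S_1}-F_{S_1'}$ equals $\langle e,\cdot\rangle$ plus an $\epsilon_1$-Lipschitz function, for a fixed $e$ with $\|e\|\le\epsilon_0$. Adding the subgradient inequalities of the two runs gives
$$\langle x_1,y_1-e\rangle\ge-\epsilon_1\|x_1\|-\ell\|x_1\|^2,\qquad\langle x_i,y_i\rangle\ge-\ell\|x_i\|^2\quad(i\ge2).\tag{4}$$
Substituting $y=s-x$ yields
$$\|x_1\|\le2\|s_1\|+4\epsilon_0,\qquad\|x_i\|\le2\|s_i\|\quad(i\ge2).\tag{5}$$

**Step 2: total energy.** Let $s_i^*=(\mathbf 1[i=1]-1/N)e$ and $E_t=\|s^t-s^*\|^2$. The vector $s^*$ has mean zero and norm at most $\epsilon_0$.

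By (3), $\hat s=s-2\theta\Delta$ with $\Delta_i=\bar y+\tilde x_i$. Direct expansion gives
$$\langle s,\Delta\rangle=\langle x,y\rangle+\|\Delta\|^2,\qquad \langle s^*,\Delta\rangle=\langle e,x_1-\bar x\rangle.$$
Using (4) and $\|\Delta\|\ge\|\tilde x\|$, we obtain
$$\begin{aligned}\|\hat s-s^*\|^2&=E_t-4\theta\big(\langle x,y\rangle-\langle e,x_1-\bar x\rangle\big)-4\theta(1-\theta)\|\Delta\|^2\\&\le E_t+4\ell\|x\|^2+8\epsilon_0\|\bar x\|+4\epsilon_1\|\tilde x\|-2(1-\theta)\|\tilde x\|^2.\end{aligned}\tag{6}$$

Let $\chi^t$ be the deviation part of $\hat s^t$, with $\chi^0=0$. The leak replaces $\chi^t$ by $(1-\lambda)\chi^t$. Convexity of the squared norm gives
$$\begin{aligned}E_{t+1}&\le\|\hat s^t-s^*\|^2-\lambda\|\chi^t-s^*\|^2+\lambda\epsilon_0^2\\&\le\|\hat s^t-s^*\|^2-\tfrac\lambda2\|\chi^t\|^2+2\lambda\epsilon_0^2.\end{aligned}\tag{7}$$

Since $2\theta\tilde x^t=(1-\lambda)\chi^{t-1}-\chi^t$, we have $\sum_{k\le t}\|\tilde x^k\|^2\le4\sum_{k\le t}\|\chi^k\|^2$. Sum (6) and (7) over rounds, and apply this inequality to half of the negative term in (7). The total coefficient of $-\|\tilde x^k\|^2$ is then
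$$2(1-\theta)+\frac\lambda{16}\ge\frac{1-r}{16}\ge\frac1{16h}-\frac1{16T}.$$
We bound the positive terms by Young's inequality and (5):
$$4\epsilon_1\|\tilde x\|\le64h\epsilon_1^2+\frac{\|\tilde x\|^2}{16h},\qquad8\epsilon_0\|\bar x\|\le\frac{16\epsilon_0^2T}N+\frac{\|x\|^2}T,\qquad\|x^k\|^2\le8(E_k+9\epsilon_0^2).$$

Set $\Lambda^2=\lambda\epsilon_0^2+h\epsilon_1^2$ and $\Phi_t=E_t+9\epsilon_0^2+\frac\lambda4\sum_{k<t}\|\chi^k\|^2$. For $t\le T$, these estimates give
$$\Phi_t\le10\epsilon_0^2+\frac{16\epsilon_0^2T^2}N+64T\Lambda^2+\Big(32\ell+\frac{16}T\Big)\sum_{k<t}\Phi_k.$$
Define $H=e^{16\ell T}\big(\epsilon_0+\epsilon_0T/\sqrt N+\Lambda\sqrt T\big)$. The discrete Grönwall inequality yields, for all $t\le T$,
$$\|x^t\|+\|s^t\|+\Big(\lambda\sum_{k<T}\|\chi^k\|^2\Big)^{1/2}\le CH.\tag{8}$$

**Step 3: energy reaching the other clients.** Let $o=x-y$. For $i\ge2$, (4) and (5) give
$$\|o_i\|^2=\|s_i\|^2-4\langle x_i,y_i\rangle\le(1+16\ell)\|s_i\|^2.$$
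The update (3) can be written as $s^{t+1}=(1-\theta)\Pi_+s^t+\theta\Pi_-o^t$, where $(\Pi_\pm v)_i=\bar v\pm(1-\lambda)\tilde v_i$. Both matrices have operator norm one, and their off-diagonal entries lie in $[0,2/N]$.

Let $V_t=\|(s_2^t,\dots,s_N^t)\|$. Separating the contribution of client 1 and using (5), we get
$$V_{t+1}\le(1+8\ell)V_t+C(\|s_1^t\|+\epsilon_0)/\sqrt N.$$
Since $\|\bar x^T\|\le\|x_1^T\|/N+2V_T/\sqrt N$, it follows that
$$\|\bar x^T\|\le\frac{Ce^{8\ell T}}N\sum_{t\le T}\big(\|s_1^t\|+\epsilon_0\big).\tag{9}$$

**Step 4: combining the bounds.** We claim that $\|\bar x^T\|\le Ce^{24\ell T}\frac TN(\epsilon_0+\Lambda\sqrt m)$.

- If $m=N/T$, then $T\ge\sqrt N$. The claim follows from $\|\bar x^T\|\le CH/\sqrt N$.
- If $m=T$, then $T\le\sqrt N$. The claim follows by inserting $\|s_1^t\|\le CH$ in (9).
- If $m=1/\lambda$, then $1\le\lambda T$ and $T\le\lambda N$. Hence $H\le3e^{16\ell T}\Lambda\sqrt T$. Also $\|s_1^t\|\le\|s^t\|/\sqrt N+\|\chi^{t-1}\|$. By (8) and Cauchy–Schwarz,
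$$\sum_{t\le T}\|s_1^t\|\le CH\big(T/\sqrt N+\sqrt{T/\lambda}\big)\le Ce^{16\ell T}\Lambda T/\sqrt\lambda,$$
and (9) again gives the claim.

Since $\Lambda\sqrt m\le\epsilon_0+\epsilon_1\sqrt{hm}$, part (a) follows.

**Step 5: part (b).** If $T>N$, part (a) already implies the bound. Let $T\le N$.

Every subgradient of $F_{S_1}$ has norm at most $L$. It also lies within $L_z\delta$ of the gradient of the average base loss. Since $L_w\le\frac13$, this gives $\|y_1\|\le\frac13\|x_1\|+2\kappa+\epsilon_0$. Using $x_1=s_1-y_1$, we obtain
$$\|y_1\|\le\tfrac12\|s_1\|+\tfrac32(2\kappa+\epsilon_0).$$

For ADMM, $s_1^{t+1}=y_1^t+\bar o^t$. By (8), $\|\bar o^t\|\le CH/\sqrt N\le Ce^{16\ell T}\epsilon_0$. Summing a geometric series gives $\|s_1^t\|\le Ce^{16\ell T}(\kappa+\epsilon_0)$. Now apply (9). ∎

### C.3. Proof of Theorems 4.4 and 4.6

Both theorems follow from one construction.

**Proposition C.1.** *Let $\delta>0$, $\Gamma\ge1$, $1\le h\le T$ and $0<m\le\min\{T,N/T\}$. Put $J=\lceil m/4\rceil$. Suppose that a method of the form (2), with $p=1$, satisfies the following.*

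1. *$1/\Gamma\le\alpha_k\le\Gamma$ for all $k$.*
2. *Every sum of at most $J$ consecutive $B_k$ has absolute value at most $\Gamma$.*
3. *For some signs $\sigma_1,\dots,\sigma_T$, the numbers $\rho_t=\sum_{k\le t}\beta_{t-k}\sigma_k$ satisfy $|\rho_t|\le\Gamma h$ for $t\le T$, and $\sigma_t\rho_t\ge h/\Gamma$ for $T/2<t\le T$.*

*If $n\ge C_\Gamma hT$, then some instance with an affine base loss satisfying Assumption 3.1 and identically distributed clients has*
$$\mathcal E_{gen}\ge c_\Gamma\frac{LT}{nN}\big(L+\kappa\sqrt{hm}\big).$$

*Proof.* **Step 1: reductions.** Samples will be uniform on $[Q]$, and each loss will have the form required by Lemma B.2. The value $f(0;z)$ will not depend on $z$. Since $\|u^T\|\le\Gamma LT$, the gap is then always at most $2\Gamma L^2T$ in absolute value.

The $nN$ samples are distinct with probability at least $1-(nN)^2/Q$. We may take $Q$ arbitrarily large. It therefore suffices to show the following on this event: at $u^T$, the loss of every unsampled $z$ exceeds that of every sampled $z$ by the claimed amount.

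Put $A=\sqrt{hm}/2$ and $K=16\Gamma^2$. Suppose first that $\kappa A\le3(K+1)L$. Take $f(w;z)=Lw_z/2$ on $\mathbb R^Q$. Then $u^T$ equals $-\frac L{2nN}\sum_{k<T}\alpha_k$ on sampled coordinates and zero elsewhere. The loss difference is at least $L^2T/(4\Gamma nN)$, which suffices.

From now on, assume $\kappa A>3(K+1)L$. Then $A\ge48\Gamma^2$. Since $A^2T/N\le h/4$ and $h\le T$, we have
$$N\ge2,\qquad\Gamma T/N\le h/(4\Gamma).\tag{10}$$

**Step 2: the trajectory caused by one sample.** Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$. Put $t_0=\lfloor T/2\rfloor$ and $\gamma=A/\sqrt J$, so that $\gamma^2\le h$. Define
$$v_t=\gamma\sum_{1\le j\le\min\{J,\,t-t_0\}}e_j,\qquad Y_t=\sigma_te_0+v_t.$$
The first summand of $Y_t$ is the alternating force, and the second is the stored force. Define also
$$U_t=-\frac1N\sum_{k\le t}\alpha_{t-k}Y_k,$$
$$R_t=\sum_{k\le t}\beta_{t-k}Y_k=\rho_te_0+\gamma\sum_{1\le j\le\min\{J,\,t-t_0\}}B_{t-t_0-j}\,e_j.$$

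Suppose that one client has gradients $Y_t$ and all others have gradient zero. By (2), the global model is then $U_t$. The models of that client and of the others are, respectively,
$$X_t=U_t-(1-1/N)R_t,\qquad X_t'=U_t+R_t/N.$$

Set $\eta=\kappa/(6(K+1)n)$. Let $\nu$ be the positive multiple of $e_1+\dots+e_J$ with $\eta n\|\nu\|=L/2$. Since $\eta nA>L/2$, the entries of $\nu$ lie in $[0,\gamma]$. Decompose $Y_t=a_t+\pi_t+\nu$ by
$$(a_t,\pi_t)=\begin{cases}(-\nu,\ \ \sigma_te_0),&t\le t_0,\\(v_t-\nu-K\sigma_te_0,\ \ (K+1)\sigma_te_0),&t>t_0.\end{cases}$$
The sample will supply $\pi_t+\nu$. A kink common to all losses will supply $a_t$.

For all $k,t\le T$, we have
$$|\langle v_k-\nu,R_t\rangle|\le2\Gamma h,\qquad|\langle v_k-\nu,U_t\rangle|\le\Gamma h,\qquad|\langle e_0,U_t\rangle|\le\frac{\Gamma T}N\le\frac h{4\Gamma}.\tag{11}$$
The first bound uses hypothesis 2 and $\gamma^2\le h$. The second uses $\|v_k-\nu\|\le A$ and $A^2T/N\le h$. The third uses (10).

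We next show that, for every $t\le T$,
$$\langle a_t,X_t\rangle\ge0,\qquad\langle a_t,X_t-X_t'\rangle\ge0.\tag{12}$$
For $t\le t_0$, both products vanish, because $X_t$ and $X_t'$ are multiples of $e_0$. For $t>t_0$, hypothesis 3 and (11) give
$$\langle a_t,X_t\rangle\ge K\Big(\frac h{2\Gamma}-\frac h{4\Gamma}\Big)-3\Gamma h\ge0,$$
$$\langle a_t,X_t-X_t'\rangle=-\langle a_t,R_t\rangle\ge\frac{Kh}\Gamma-2\Gamma h\ge0.$$

Finally, put $G=(2K+3)\Gamma$. Hypothesis 3 and (11) show that, for all $k,t$ and all $X\in\{0,X_t,X_t'\}$,
$$|\langle a_k,X\rangle|\le Gh,\qquad|\langle\pi_k,X\rangle|\le Gh.\tag{13}$$

**Step 3: a clock.** One extra coordinate will tell the loss which round it is. Define the increasing slopes
$$\zeta_t=-\frac\kappa{12}\Big(2-\frac t{\Gamma^2T}\Big).$$
If all clients have gradients $\zeta_t$ in this coordinate, then their common position is $\tau_t=-\sum_{k\le t}\alpha_{t-k}\zeta_k$. For $t<T$,
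$$\tau_{t+1}-\tau_t=\frac\kappa{12}\Big(2\alpha_t-\frac1{\Gamma^2T}\sum_{j=0}^t\alpha_j\Big)\ge\frac\kappa{12\Gamma}.$$
Choose affine functions $q_t$ with slopes $\zeta_t$, so that $q_t$ and $q_{t+1}$ agree at $(\tau_t+\tau_{t+1})/2$. Then
$$q_t(\tau_t)-q_k(\tau_t)\ge\frac{\kappa^2}{288\Gamma^3T}\qquad(k\ne t).\tag{14}$$

**Step 4: the loss.** Write $w=(\tau,x_1,\dots,x_Q)$, with blocks $x_j\in\mathbb R^{J+1}$. For $z\in[Q]$, set
$$f(w;z)=\eta n\langle\nu,x_z\rangle+\max_{k\le T}\Big\{q_k(\tau)+\eta n\langle\pi_k,x_z\rangle+\max_{I\subseteq[Q],\,|I|\le n}\ \sum_{j\in I}\eta\langle a_k,x_j-\eta X_k\rangle\Big\}.$$

The first term has slope $L/2$. The rest is a maximum of finitely many affine functions. Since $A\le\sqrt{hT}\le\sqrt n$, each of their slopes has norm at most
$$\kappa/6+\eta n(K+1)+\eta\sqrt n\,(K+A)\le\kappa/2.$$
Hence Lemma B.2 applies.

**Step 5: identifying the run.** Assume that all samples are distinct. We claim that $y_i^t$ equals $\zeta_t$ in the clock coordinate, $\eta Y_t$ in the blocks of $S_i$, and zero elsewhere.

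Under (2), these gradients give $w_i^t$ the clock value $\tau_t$. Its blocks are $\eta X_t$ for samples in $S_i$, $\eta X_t'$ for samples of other clients, and zero otherwise. By (1) and induction on $t$, it suffices to check that $y_i^t\in\partial F_{S_i}(w_i^t)$.

By (13), at $w_i^t$ the $k$-th term of the outer maximum differs from $q_k(\tau_t)$ by at most $3Gh\eta^2n\le Gh\kappa^2/n$. If $n\ge576\Gamma^3GhT$, then (14) shows that the outer maximum is attained at $k=t$.

For $k=t$, the summands of the inner maximum vanish for $j\in S_i$. By (12), they are nonpositive for all other $j$. So $I=S_i$ attains the inner maximum.

For each $z\in S_i$, the loss therefore has a subgradient consisting of $\zeta_t$ in the clock, $\eta a_t$ in every block of $S_i$, and an additional $\eta n(\pi_t+\nu)$ in block $z$. Averaging over the $n$ samples gives $\eta(a_t+\pi_t+\nu)=\eta Y_t$ in every block of $S_i$. This proves the claim.

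**Step 6: the gap.** At $u^T$, sampled blocks equal $\eta U_T$ and all other blocks vanish. We have $\langle\nu,v_k\rangle\ge0$ for all $k$. Moreover, $\langle\nu,v_k\rangle=\|\nu\|A$ for $t_0+J\le k\le T$, and there are at least $T/4$ such indices. Hence
$$-\langle\nu,U_T\rangle\ge\frac{T\|\nu\|A}{4\Gamma N}.$$
The loss of an unsampled $z$ therefore exceeds that of a sampled one by at least
$$\eta^2n\Big(-\langle\nu,U_T\rangle-\max_k|\langle\pi_k,U_T\rangle|\Big)\ge\frac{\eta T}N\Big(\frac{LA}{8\Gamma}-\frac{\Gamma\kappa}6\Big)\ge\frac{\eta TLA}{16\Gamma N}.$$
The last quantity equals $c_\Gamma LT\kappa\sqrt{hm}/(nN)$. Since $\kappa A>L$, the proposition follows.

For the averaged output $\frac1T\sum_tu^t$, the count $T/4$ becomes $T/32$. The same estimate then holds with a smaller constant, since $A\ge48\Gamma^2$. The linear instance of Step 1 loses a factor of at most two. ∎

**Proof of Theorem 4.4.** Apply Proposition C.1 with $\Gamma=3$ and with $h,m$ as in Section 4.2. By Lemma B.1, $\alpha_k\in[1,2]$. A sum of at most $J$ consecutive $B_k$ has absolute value at most $J\lambda+1\le3$.

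For hypothesis 3, take $\sigma_t=(-1)^t$. Then
$$\sigma_t\rho_t=1+2\theta(1-\lambda)\sum_{k=1}^{t-1}r^{k-1}.$$
This is positive and at most $1+2h\le3h$. Since $2\theta(1-\lambda)\ge r\ge1-1/h$, for $t>T/2\ge h/2$ it is at least
$$\sum_{k=0}^{t-1}(1-1/h)^k\ge h(1-e^{-1/2})\ge h/3.\qquad∎$$

**Proof of Theorem 4.6.** Take $h=1$ and $m=\min\{T,N/T,1/b\}$. A sum of at most $J$ consecutive $B_k$ has absolute value at most $Jb+\Gamma\le\Gamma+2$.

Choose $\sigma_t$ recursively as the sign of $\sum_{k<t}\beta_{t-k}\sigma_k$, taking $+1$ when this sum is zero. Since $\beta_0=1$, we have $\sigma_t\rho_t\ge1$. Also $|\rho_t|\le\sum_k|\beta_k|\le1+2\Gamma$. Proposition C.1 therefore applies with $3\Gamma$ in place of $\Gamma$. ∎
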